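# Reliable Learning of Regular Languages from Positive Sentences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merkle and Stephan showed that over the natural numbers with successor and order, every countable axiomatizable class is reliably learnable from positive $\Pi_1$-sentences and limit-refuting learnable from positive $\Pi_2$-sentences. We determine how far these bounds extend when the natural numbers, viewed as words over one letter, are replaced by the words over a finite alphabet.

With symbols for successors, prefix order and incomparability, every regular language is reliably learnable from positive $\Pi_h$-sentences, where $h$ is the size of the longest chain of residuals fixed by a single nonempty word. Over two or more letters this is optimal for every $h$, even for noncomputable learners. For deterministic automata with $n\ge3$ states, the worst case is exactly $\Pi_1$ for one letter, $\Pi_{n-1}$ for two letters and $\Pi_n$ for more letters. With successors alone, a regular language is reliably learnable from positive sentences if and only if $h=1$. Finally, over two or more letters, the class of finite languages is not limit-refuting learnable even from all positive sentences.

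*Key words:* Inductive inference; reliable learning; refuting learning; positive first-order logic; regular languages.

## 1 Introduction

In Gold's model of inductive inference [5], a learner reads a list of the members of a language and must converge to a description of it. The regular languages cannot be learned in this way. The task becomes harder if the learner must also signal its failures. A *reliable* learner, introduced by Minicozzi [10], does so by diverging. A *refuting* learner, introduced by Mukouchi and Arikawa [11], outputs a special symbol. Merkle and Stephan [9] studied the intermediate *limit-refuting* learners, which converge to that symbol. From ordinary texts, all three kinds of learner identify only finite sets.

One remedy is richer data. Charikar, Kleinberg and Pabbaraju [4], for example, annotate each word with a trace. We follow Martin, Sharma and Stephan [7] and Merkle and Stephan [9], who supply the positive first-order sentences that are true of the target. A $\Pi_k$-text lists those with a $\Pi_k$ prefix. For sets of natural numbers, the following is proved in [9, Theorems 6.3–6.5 and 7.2].

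- With successor and order, every countable axiomatizable class is reliably learnable from $\Pi_1$-texts and limit-refuting learnable from $\Pi_2$-texts. The class of finite sets is not limit-refuting learnable from $\Pi_1$-texts.
- With successor alone, every countable axiomatizable class is limit-refuting learnable from $\Pi_1$-texts.

These classes consist of regular languages over one letter. Infinite hierarchies appear in [9] only where multiplication is available or can be coded, and they use noncomputable sets. It is natural to ask whether a fixed number of alternations is enough for regular languages in general.

The answer depends on the *cyclic height* of the language, which is the largest size of a chain of residuals fixed by one nonempty word. Over one letter it is always 1. We prove the following, where (a), (b) and (d) refer to successors, prefix order and incomparability.

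(a) The regular languages of cyclic height at most $h$ are reliably learnable from $\Pi_h$-texts. The class of all regular languages is reliably learnable from texts of all positive sentences (Theorem 3.3).

(b) Over two or more letters, for each $h\ge2$ some language of cyclic height $h$ has no reliable learner from $\Pi_{h-1}$-texts (Theorem 4.4). This gives the exact worst case for each number of states and letters (Corollary 4.6).

(c) With successors alone, $\Pi_1$-texts suffice at cyclic height 1. At greater cyclic height, not even all positive sentences suffice (Theorem 5.1).

(d) Over two or more letters, the class of finite sets is not limit-refuting learnable even from all positive sentences (Theorem 6.1).

Behind (a) is a fact about definability: *the complement of any regular language is definable from the language by a positive first-order formula.* This holds even when the language itself is not first-order definable. Positivity is a real restriction here, since Kuperberg [6] showed that monotone first-order properties of words need not have positive definitions. Our induction resembles the state elimination of McNaughton and Yamada [8], but removes the lowest and the highest states in alternation.

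The lower bound adapts the counter languages and games used by Brzozowski and Knast [3] and Thomas [16] for the dot-depth hierarchy. Their results do not apply directly, because our formulae may consult the target language and thereby obtain lower bounds on the counter at every prefix. We therefore use a one-sided game, as do Stolboushkin [15] and Kuperberg [6].

**Notation.** We fix a finite nonempty alphabet $\Gamma$. A *set* is a subset of $\Gamma^*$, and a *class* is a set of sets. The empty word is $\varepsilon$ and the prefix order is $\preceq$. The *residual* of $A$ at $x$ is $A\cdot x=\{t:xt\in A\}$. The map $A\mapsto A\cdot x$ preserves inclusion.

## 2 Learning Sets of Words in a Logical Setting

The language $\mathcal S_\Gamma$ has equality, a unary predicate $\mathrm P$, the constant $\varepsilon$, and a function $x\mapsto xa$ for each letter $a$. The language $\mathcal O_\Gamma$ also has symbols for $\prec$ and for incomparability under $\preceq$. The standard structure $\mathbf M(A)$ has domain $\Gamma^*$ and interprets $\mathrm P$ by $A$. We say that a sentence is *true in $A$* if it holds in $\mathbf M(A)$. For one letter, incomparability is empty and we recover the languages $\mathcal S$ and $\mathcal O$ of [9].

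A formula is *positive* if its only connectives are $\wedge$ and $\vee$. A positive sentence true in $A$ is true in every superset of $A$. In $\mathcal O_\Gamma$, the negation of an atom without $\mathrm P$ is equivalent to a disjunction of atoms, so we use such negations freely. Formulae are identified with their prenex forms, and $\Pi_\omega$ means that the prefix is unrestricted. In this section, $\mathcal L$ is either language and $1\le k\le\omega$.

**Definition 2.1.** [9] A *$\Pi_k$-$\mathcal L$-text* for $A$ lists, possibly with pauses, the positive $\Pi_k$-$\mathcal L$-sentences true in $A$. An *unrestricted learner* maps finite sequences of data to indices or to the symbol ?. A *learner* is a computable unrestricted learner. It *learns* $A$ if it converges to an index for $A$ on every text for $A$.

A learner is *reliable* if it diverges on all texts for sets that it does not learn. It is *limit-refuting* if it converges to ? on all those texts.

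Our learners output recursively enumerable indices. The lower bounds hold for every indexing in which an index names at most one set. They rest on the stabilizing sequences of Blum and Blum [2].

**Lemma 2.2.** *Suppose that an unrestricted learner $M$ converges on all $\Pi_k$-$\mathcal L$-texts for $A$. Then there are a value $e$ and a positive $\Pi_k$-$\mathcal L$-sentence $\Phi$ true in $A$ such that, whenever $\Phi$ is true in $X\subseteq A$, the learner converges to $e$ on some text for $X$.*

**Proof.** There is a finite sequence $\tau$ of data for $A$ such that no extension by data for $A$ changes the output. Otherwise we could build a text for $A$ on which $M$ diverges. Let $e=M(\tau)$ and let $\Phi$ be the conjunction of the sentences in $\tau$. If $\Phi$ is true in $X\subseteq A$, then $\tau$ extends to a text for $X$, and all sentences in this text are true in $A$. ∎

**Definition 2.3.** A sentence *anchors* $A$ if it is true in $A$ and false in every proper subset of $A$. A formula $\theta(x)$ *codefines* $A$ if it defines $\Gamma^*\setminus A$ in $\mathbf M(A)$. The *level* of $A$ is the least integer $k\ge1$ such that a positive $\Pi_k$-$\mathcal O_\Gamma$-sentence anchors $A$, and is $\infty$ if there is none.

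**Remark 2.4.** If a positive formula $\theta$ codefines $A$, then $(\forall x)[\mathrm Px\vee\theta(x)]$ anchors $A$ by monotonicity. Conversely, if $\Phi$ anchors $A$, then replacing every atom $\mathrm Pt$ by $\mathrm Pt\wedge t\ne x$ gives a formula that codefines $A$. So the level is also the least $k\ge1$ such that a positive $\Pi_k$-$\mathcal O_\Gamma$-formula codefines $A$.

Let $\mathcal D(A)=\{A\}\cup\{A\setminus\{w\}:w\in A\}$.

**Proposition 2.5.** *For a computable set $A$ and learning from $\Pi_k$-$\mathcal L$-texts, the following are equivalent.*

(a) *A positive $\Pi_k$-$\mathcal L$-sentence anchors $A$.*

(b) *$\mathcal D(A)$ is limit-refuting learnable.*

(c) *$\mathcal D(A)$ is learned by an unrestricted learner.*

(d) *$\{A\}$ is reliably learnable.*

(e) *$\{A\}$ is learned by an unrestricted reliable learner.*

**Proof.** Let $\Phi$ anchor $A$, and obtain $\Phi_w$ by replacing each $\mathrm Pt$ with $\mathrm Pt\vee t=w$. For $X\subsetneq A$ and $w\in A$, the sentence $\Phi_w$ is true in $X$ exactly if $X=A\setminus\{w\}$. A learner for (b) applies the first possible rule among the following.

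- Output ? if some $\mathrm Pu$ with $u\notin A$ has appeared.
- Conjecture $A$ if $\Phi$ has appeared.
- Conjecture $A\setminus\{w\}$ for the first $w\in A$ such that $\Phi_w$ has appeared.
- Output ?.

Clearly (b) implies (c), and (d) implies (e). Replacing each ? by a new index shows that (b) implies (d).

Assume (c) or (e) and apply Lemma 2.2. Then $e$ is an index for $A$. If $\Phi$ were true in a proper subset of $A$, it would be true in some $A\setminus\{w\}$ with $w\in A$. The learner would converge to $e$ on a text for that set, which is impossible in either case. So $\Phi$ anchors $A$. ∎

The next lemma uses the enumeration technique of [9, Theorem 6.4].

**Lemma 2.6.** *Let $A_0,A_1,\dots$ be uniformly computable. Suppose that from $i$ one can compute a positive $\Pi_k$-$\mathcal L$-sentence $\Phi_i$ that anchors $A_i$. Then $\{A_0,A_1,\dots\}$ is reliably learnable from $\Pi_k$-$\mathcal L$-texts.*

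**Proof.** After $n$ data, say that $i\le n$ qualifies if $\Phi_i$ has appeared and no $\mathrm Pu$ with $u\notin A_i$ has appeared. Output an index for $A_i$ for the least qualifying $i$, using distinct indices for distinct $i$. If no $i$ qualifies, change the hypothesis.

On a text for $X$, a number $i$ qualifies almost always if $A_i=X$, and only finitely often otherwise. Hence the learner learns $X$ if $X$ is in the class, and diverges if it is not. ∎

**Definition 2.7.** The *cyclic height* of a regular set $L$ is the largest $h$ for which there are residuals $q_1\subsetneq\dots\subsetneq q_h$ of $L$ and a word $u\neq\varepsilon$ with $q_i\cdot u=q_i$ for all $i$.

Over one letter $a$, the cyclic height is 1. Indeed, all the $q_i$ lie on the only cycle of the minimal automaton. If $q_1\subsetneq q_1\cdot a^j$, then the sequence $q_1\cdot a^{ij}$ is increasing in $i$ and never returns to $q_1$, which is impossible on a cycle.

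**Remark 2.8.** Let $L$ be regular, with set of residuals $Q$. Choose a finite set $T$ of words that contains $\varepsilon$ and, whenever $q\not\subseteq q'$ in $Q$, a member of $q\setminus q'$. The positive formula
$$H_q(x)\equiv\bigwedge_{u\in q\cap T}\mathrm P(xu)$$
holds in $\mathbf M(L)$ exactly if $q\subseteq L\cdot x$. Adding the conjuncts $\neg\mathrm P(xu)$ for $u\in T\setminus q$ gives a formula $H^=_q(x)$ that expresses $q=L\cdot x$. By induction on words, the only standard model of
$$H_L^=(\varepsilon)\wedge(\forall x)\bigwedge_{q\in Q,\ a\in\Gamma}[H^=_q(x)\to H^=_{q\cdot a}(xa)]$$
is $\mathbf M(L)$. Thus $\{L\}$ is *$\mathcal S_\Gamma$-axiomatizable*, that is, it is the class of all sets in which one $\mathcal S_\Gamma$-sentence is true. For nonempty $L$, replacing $\mathrm Pt$ by $\mathrm Pt\vee t=y$ and prefixing $\exists y$ axiomatizes $\mathcal D(L)$.

## 3 Learning Regular Sets From $\Pi_k$-$\mathcal O_\Gamma$-Texts

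Fix a regular set $L$ of cyclic height $h$, with residuals $Q$. Formulae are evaluated in $\mathbf M(L)$. The tests $H_q$ bound the state at a word from below, and our task is to determine it exactly. We first pass to an automaton in which these bounds involve only $h$ ranks.

**Lemma 3.1.** *One can compute a deterministic finite automaton for $L$, with state set $R$ and state $\rho(x)$ after reading $x$, a rank function $r:R\to\{1,\dots,h\}$, and $\mathcal O_\Gamma$-formulae $G_p(x)$ for $p\in R$, such that:*

(a) *$G_p$ has both a positive $\Sigma_1$-form and a positive $\Pi_1$-form;*

(b) *$G_{\rho(x)}(x)$ holds for all $x$;*

(c) *if $G_p(x)$ holds and $r(p)\ge r(\rho(x))$, then $p=\rho(x)$.*

**Proof.** Call a nonempty word $e$ *idempotent* if $q\cdot ee=q\cdot e$ for all $q\in Q$. There is an $N$ such that every word of length $N$ has an idempotent factor. To see this, colour each pair of positions by the map on $Q$ induced by the factor between them, and take a monochromatic triangle by Ramsey's theorem.

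For $s\in\Gamma^N$, write $s=s's''$, where $s'$ is the shortest prefix of $s$ that ends in an idempotent word. Fix such a word $e_s$, and let $Q_s=\{q\in Q:q\cdot e_s=q\}$. Chains in $Q_s$ have at most $h$ elements, and $L\cdot zs'\in Q_s$ for every $z$. Define
$$\rho(x)=x\quad(|x|<N),\qquad\rho(zs)=(s,\ L\cdot zs')\quad(s\in\Gamma^N),$$
and let $R$ be the range of $\rho$. The value $\rho(x)$ determines whether $x\in L$.

We check that $\rho(x)$ and a letter $a$ determine $\rho(xa)$. This is clear for $|x|<N$. Otherwise let $\rho(x)=(s,q)$, and write $sa=bt$ with $b\in\Gamma$ and $t\in\Gamma^N$. Both $s'$ and $bt'$ are prefixes of $sa$ that end in an idempotent word. By minimality, $bt'=s'v$ for a word $v$ that depends only on $s$ and $a$. Hence $\rho(xa)=(t,q\cdot v)$.

A word $w$ of length less than $N$ gets rank 1 and the formula $x=w$. The rank of $(s,q)$ is the largest size of a chain in $Q_s$ with greatest element $q$, and
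$$G_{(s,q)}(x)\equiv(\exists z)[x=zs\wedge H_q(zs')].$$
The universal form says that $x$ is none of the words of length less than $N$, and that
$$(\forall z)\Big[\big(x\ne zs\vee H_q(zs')\big)\wedge\bigwedge_{t\in\Gamma^N\setminus\{s\}}x\ne zt\Big].$$
This gives (a) and (b). If $G_{(s,q)}(x)$ holds, then $\rho(x)=(s,q')$ with $q\subseteq q'$. A strict inclusion makes the rank strictly larger, which gives (c). ∎

By the rank of a word $z$ we mean $r(\rho(z))$. For a possibly empty interval $I$ of ranks, a pair $x\preceq y$ is an *$I$-segment* if all $z$ with $x\preceq z\prec y$ have rank in $I$.

Consider a family of formulae $F^{p,q}(x,y)$ indexed by $p,q\in R$. It is *complete* at a pair $x\preceq y$ if $F^{\rho(x),\rho(y)}(x,y)$ holds. It is *sound* there if $F^{\rho(x),q}(x,y)$ fails for all $q\ne\rho(y)$.

**Lemma 3.2.** *For every interval $I$ of ranks, one can compute a family $\mathsf A_I$ of positive $\Pi_{|I|}$-formulae and a family $\mathsf E_I$ of positive $\Sigma_{|I|}$-formulae such that:*

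(a) *$\mathsf A_I$ is sound at all pairs $x\preceq y$ and complete at $I$-segments;*

(b) *$\mathsf E_I$ is complete at all pairs $x\preceq y$ and sound at $I$-segments.*

**Proof.** We use induction on $|I|$. Conditions on states inside formulae stand for truth constants. The $\emptyset$-segments are the pairs $(x,x)$, so we can take
$$\mathsf A^{p,q}_\emptyset\equiv(x=y\wedge p=q),\qquad \mathsf E^{p,q}_\emptyset\equiv(x\ne y\vee p=q).$$

Let $I=[i,j]$ be nonempty, and put $J=I\setminus\{i\}$ and $K=I\setminus\{j\}$. Suppressing the parameters $y$ and $q$, define
$$\begin{aligned}
\mathrm{In}^{q'}(v)&\equiv(v\prec y\wedge r(q')\in I)\vee(v=y\wedge q'=q),\\
\mathrm{Out}^{q'}(v)&\equiv(v\prec y\wedge r(q')\notin I)\vee(v=y\wedge q'=q),\\
\alpha^{p'}(u,v)&\equiv\bigvee_{q'\in R}\big[\mathsf E_J^{p',q'}(u,v)\wedge\mathrm{In}^{q'}(v)\big],\\
\beta^{p'}(u,v)&\equiv\bigvee_{q'\in R}\big[\mathsf A_K^{p',q'}(u,v)\wedge\mathrm{Out}^{q'}(v)\big].
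\end{aligned}$$
Writing $o\cdot a$ for the successor of the state $o$ under $a$, let
$$\begin{aligned}
\mathsf A_I^{p,q}(x,y)\equiv{}&(\forall v)[x\preceq v\preceq y\to\alpha^p(x,v)]\\
&\wedge\bigwedge_{a\in\Gamma}(\forall t,v)\Big[(x\preceq t\wedge ta\preceq v\preceq y)\to\bigvee_{r(o)\in I}\big(G_o(t)\wedge\alpha^{o\cdot a}(ta,v)\big)\Big],\\
\mathsf E_I^{p,q}(x,y)\equiv{}&(\exists v)[x\preceq v\preceq y\wedge\beta^p(x,v)]\\
&\vee\bigvee_{a\in\Gamma}(\exists t,v)\Big[x\preceq t\wedge ta\preceq v\preceq y\wedge\bigvee_{r(o)=j}\big(G_o(t)\wedge\beta^{o\cdot a}(ta,v)\big)\Big].
\end{aligned}$$
Use the universal form of $G_o$ in the first formula and the existential form in the second. Then both formulae are positive and have the required prefixes. For the verification, let $x\preceq y$ and $p=\rho(x)$.

*Completeness of $\mathsf A_I$ at $I$-segments.* Let $q=\rho(y)$. For any $t$ and $v$ as in the premises, choose $o=\rho(t)$ and $q'=\rho(v)$. These choices work because $\mathsf E_J$ is complete everywhere.

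*Soundness of $\mathsf A_I$.* Suppose that $\mathsf A_I^{p,q}(x,y)$ holds. Let $v$ be the shortest word with $x\preceq v\preceq y$ that equals $y$ or has rank outside $I$. Let $u$ be the shortest word with $x\preceq u\preceq v$ such that $(u,v)$ is a $J$-segment.

We claim that $\alpha^{\rho(u)}(u,v)$ holds. If $u=x$, this follows from the first conjunct. Otherwise $u=ta$, where $t$ has rank $i$. The second conjunct supplies a state $o$ with $r(o)\ge i$, $G_o(t)$ and $\alpha^{o\cdot a}(u,v)$. By Lemma 3.1(c), $o=\rho(t)$, and the claim follows.

Since $\mathsf E_J$ is sound at $(u,v)$, we obtain $\mathrm{In}^{\rho(v)}(v)$. By the choice of $v$, this forces $v=y$ and $q=\rho(y)$.

*Completeness of $\mathsf E_I$.* Let $q=\rho(y)$. Choose $v$ as above, and choose $u$ as above with $K$ in place of $J$. Then $\mathrm{Out}^{\rho(v)}(v)$ holds and $\mathsf A_K$ is complete at $(u,v)$, so $\beta^{\rho(u)}(u,v)$ holds. If $u=x$, the first disjunct is satisfied. Otherwise $u=ta$ with $t$ of rank $j$, and $o=\rho(t)$ satisfies the second.

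*Soundness of $\mathsf E_I$ at $I$-segments.* Suppose that $\mathsf E_I^{p,q}(x,y)$ holds. A witness $t$ for the second disjunct has rank at most $j=r(o)$, so $o=\rho(t)$ by Lemma 3.1(c). Thus either disjunct gives $\beta^{\rho(u)}(u,v)$ for some $x\preceq u\preceq v\preceq y$. Since $\mathsf A_K$ is sound everywhere, $\mathrm{Out}^{\rho(v)}(v)$ holds. As $(x,y)$ is an $I$-segment, we get $v=y$ and $q=\rho(y)$. ∎

**Theorem 3.3.** *The level of a regular set is at most its cyclic height. For every $h\ge1$, the class of regular sets of cyclic height at most $h$ is reliably learnable from $\Pi_h$-$\mathcal O_\Gamma$-texts. The class of all regular sets is reliably learnable from $\Pi_\omega$-$\mathcal O_\Gamma$-texts.*

**Proof.** Every pair $(\varepsilon,y)$ is a $[1,h]$-segment. Hence the positive $\Pi_h$-formula
$$\bigvee_{q\text{ rejecting}}\mathsf A_{[1,h]}^{\rho(\varepsilon),q}(\varepsilon,y)$$
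codefines $L$, and Remark 2.4 turns it into an anchor. Both the anchor and the cyclic height can be computed from an automaton for $L$. Now apply Lemma 2.6. ∎

**Corollary 3.4.** *Every countable $\mathcal O_\Gamma$-axiomatizable class is reliably learnable from $\Pi_k$-$\mathcal O_\Gamma$-texts for some finite $k$.*

**Proof.** View sets as labelled infinite trees. By Rabin [14], the class is recognized by a tree automaton. Niwiński [12] proved that for every countable recognizable class there are finitely many regular trees such that each member is obtained by attaching copies of them to a finite tree. So there is a finite family $\mathcal F$ of sets such that, for each member $A$, almost all words $x$ satisfy $A\cdot x\in\mathcal F$. In particular, $A$ is regular.

A residual fixed by a nonempty word occurs at infinitely many $x$ and thus lies in $\mathcal F$. Hence every member has cyclic height at most $|\mathcal F|$. ∎

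## 4 Lower Bounds for Learning From $\Pi_k$-$\mathcal O_\Gamma$-Texts

In this section, $a,b,c$ are distinct letters. The *balance* $\mathrm{bal}(x)$ is the number of $a$'s in $x$ minus the number of $b$'s. Let $Z(x)$ be the set of balances of prefixes of $x$. It is an interval of integers containing 0.

A *matching* between words $U$ and $V$ is a set of pairs $(x',x)$ with $x'\preceq U$ and $x\preceq V$. It must contain $(\varepsilon,\varepsilon)$ and $(U,V)$, and for all its pairs $(x',x)$, $(y',y)$ and all letters $\sigma$ it must satisfy:

- $x'\preceq y'$ iff $x\preceq y$, and $x'\sigma=y'$ iff $x\sigma=y$;
- $x'\sigma\preceq U$ iff $x\sigma\preceq V$;
- $\mathrm{bal}(x')\le\mathrm{bal}(x)$.

Fix $g\ge1$. In each round of the game on $(U,V)$, Spoiler chooses at most $g$ prefixes of one word, and Duplicator chooses a partner for each among the prefixes of the other. Spoiler changes words after every round. Duplicator wins if the chosen pairs, together with the two end pairs, form a matching. We write $U\le^\forall_kV$ if she has a winning strategy for $k$ rounds when Spoiler starts in $V$, and $U\le_k^\exists V$ if she has one when he starts in $U$.

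Part (c) below is a version with balances of a standard insertion argument; see Thomas [16] and Place and Zeitoun [13].

**Lemma 4.1.** *For all $k$ and $g$ there is an $n_0$ such that the following hold for every nonempty word $f$ of balance 0.*

(a) *The relations $\le_k^\forall$ and $\le^\exists_k$ are preorders compatible with concatenation.*

(b) *If $i,j\ge n_0$, then $f^i\le_k^\forall f^j$ and $f^i\le^\exists_kf^j$.*

(c) *Let $k\ge1$ and $n\ge n_0+g$. If $W\le^\exists_{k-1}f$, then $f^nWf^n\le_k^\forall f^{2n+1}$. If $f\le_{k-1}^\forall W$, then $f^{2n+1}\le_k^\exists f^nWf^n$.*

**Proof.** (a) Copying moves gives reflexivity, and passing moves through the middle word gives transitivity. On $(U_1U_2,V_1V_2)$, Duplicator plays the two games separately. The end pairs ensure the first two conditions across the junction. The third condition holds because $\mathrm{bal}(U_1)\le\mathrm{bal}(V_1)$.

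(b) For sufficiently large $i$ and $j$, Duplicator wins the ordinary Ehrenfeucht–Fraïssé game with $kg$ moves on $\{0,\dots,i\}$ and $\{0,\dots,j\}$, with order, successor and endpoints. Write a chosen prefix as $f^st$ with $t\prec f$. She answers $f^{s^*}t$, where $s^*$ is her answer to $s$ in that game.

(c) Consider the first assertion. After Spoiler's first move in $f^{2n+1}$, there is an $i\in[n,n+g]$ such that no chosen prefix lies strictly between $f^i$ and $f^{i+1}$. Put $U^*=f^iWf^{2n-i}$.

Against this first move, Duplicator wins on $(U^*,f^{2n+1})$ as follows. She copies moves in the outer factors. From the second round on, she uses her strategy for $W\le^\exists_{k-1}f$ in the middle factor. By (a) and (b), also $f^nWf^n\le^\forall_kU^*$. Passing moves through $U^*$ gives the required strategy. The second assertion is symmetric. ∎

**Lemma 4.2.** *Let $k,g\ge1$ and $z\in\{cc,ab\}$. There are words $U\le_k^\forall V$, over $a$, $b$ and the letters of $z$, such that*
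$$\mathrm{bal}(U)=-1,\qquad\mathrm{bal}(V)=0,\qquad|Z(V)|=|Z(z)|+k-1,\qquad Z(U)=Z(V)\cup(Z(V)-1).$$

**Proof.** Choose $n$ large enough for Lemma 4.1(c) with any number of rounds up to $k$. Let $d_0,\dots,d_{k-1}$ alternate between $a$ and $b$, ending with $d_{k-1}=b$. Define
$$f_0=z,\qquad y_0=zd_0,\qquad f_{i+1}=f_i^n\,y_i\,f_i^n\,d_{i+1},\qquad y_{i+1}=f_i^{2n+1}d_{i+1}.$$
Then $\mathrm{bal}(f_i)=0$ and $\mathrm{bal}(y_i)=\mathrm{bal}(d_i)$. We claim that
$$y_i\le_i^\exists f_i\ \text{ if }d_i=b,\qquad f_i\le_i^\forall y_i\ \text{ if }d_i=a.$$
For $i=0$, the end pairs form a matching because $|z|=2$. For the induction step, apply Lemma 4.1(c) and append $d_{i+1}$ to both words.

Induction also gives
$$Z(y_i)\subseteq Z(f_i)\cup\{\mathrm{bal}(d_i)\},\qquad Z(f_{i+1})=Z(f_i)\cup(Z(f_i)+\mathrm{bal}(d_i)).$$
So $|Z(f_i)|=|Z(z)|+i$. Take $U=f_{k-1}^ny_{k-1}f_{k-1}^n$ and $V=f_{k-1}^{2n+1}$, and apply Lemma 4.1(c) once more. ∎

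The next lemma passes from the prefixes of two words to the whole structure.

**Lemma 4.3.** *Let $\theta(x)$ be a positive $\Pi_k$-$\mathcal O_\Gamma$-formula, where $1\le k<\omega$. There is a $g$ with the following property. Suppose that $U\le^\forall_kV$, and that $A\cdot x'\subseteq A\cdot x$ whenever $x'\preceq U$, $x\preceq V$ and $\mathrm{bal}(x')\le\mathrm{bal}(x)$. Then $\theta(U)$ implies $\theta(V)$ in $\mathbf M(A)$.*

**Proof.** Name all subterms by new variables in the innermost quantifier block. The matrix becomes a positive combination of atoms $\mathrm Pv$ and of possibly negated atoms $v\preceq w$, $v\sigma=w$ and $v=\varepsilon$, where $v,w$ are variables. Let $g$ bound the sizes of the blocks.

Write each word on the $V$-side as $xt$, where $x$ is its longest common prefix with $V$, and do likewise on the $U$-side. If Duplicator pairs $x'$ with $x$, pair $x't$ with $xt$. This respects the decompositions, because $x'$ and $x$ are followed by the same letter in $U$ and $V$, or both by none. For words decomposed in this way,
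$$\begin{aligned}
x_1t_1\preceq x_2t_2&\iff(t_1=\varepsilon\wedge x_1\preceq x_2)\vee(x_1=x_2\wedge t_1\preceq t_2),\\
x_1t_1\sigma=x_2t_2&\iff(t_1=t_2=\varepsilon\wedge x_1\sigma=x_2)\vee(x_1=x_2\wedge t_1\sigma=t_2).
\end{aligned}$$
So paired tuples satisfy the same atoms without $\mathrm P$. Moreover, $x't\in A$ implies $xt\in A$.

Suppose that $\theta(U)$ is true and $\theta(V)$ is false. For each universal block, choose values on the $V$-side that keep the formula false. For each existential block, choose values on the $U$-side that keep it true. Transfer each choice to the other side by Duplicator's strategy. In the end the matrix is true on the $U$-side and false on the $V$-side, contradicting the preceding paragraph. ∎

For $m\ge1$ and $\Gamma\supseteq\{a,b\}$, let $B_m$ be the set accepted by the following automaton. Its states are $0,\dots,m$, and it starts in $m$. State 0 is a rejecting sink and the other states accept. From $i\ge1$, the letter $a$ leads to $\min(i+1,m)$, the letter $b$ leads to $i-1$, and other letters lead to $i$. Thus $B_m$ consists of the words all of whose factors have balance greater than $-m$.

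The transitions are monotone, and $b^{i-1}$ is accepted from $i$ but not from $i-1$. So the residuals of $B_m$ form a chain of size $m+1$, ordered like the states.

**Theorem 4.4.** *Let $\Gamma\supseteq\{a,b\}$.*

(a) *If $|\Gamma|\ge3$ or $m=1$, then $B_m$ has level and cyclic height $m+1$.*

(b) *If $|\Gamma|=2$ and $m\ge2$, then $B_m$ has level and cyclic height $m$.*

**Proof.** The cyclic height is at most $m+1$. In case (b), each letter merges two states. Hence no nonempty word fixes all states, and the cyclic height is at most $m$. By Theorem 3.3, it remains to bound the level from below.

If $|\Gamma|\ge3$, let $z=cc$ and $k=m$. In case (b), let $z=ab$ and $k=m-1$. Suppose that a positive $\Pi_k$-formula $\theta$ codefines $B_m$. Take $g$ from Lemma 4.3 and $U,V$ from Lemma 4.2. In both cases $|Z(V)|=m$. With $d=\max Z(V)$, we have $b^dU\le_k^\forall b^dV$ and
$$Z(b^dV)=[1-m,0],\qquad Z(b^dU)=[-m,0].$$
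After a prefix $x$ of $b^dV$, the automaton is in state $m+\mathrm{bal}(x)$. After a prefix $x'$ of $b^dU$, it is in state $m+\mathrm{bal}(x')$ or in state 0. So Lemma 4.3 applies, and $\theta(b^dU)$ implies $\theta(b^dV)$. But $b^dU\notin B_m$ and $b^dV\in B_m$, a contradiction.

The case $|\Gamma|=2$, $m=1$ is left. For $k=1$ and $z=cc$, the words constructed in Lemma 4.2 contain only $b$ and $c$. The argument therefore applies to $c^*$ over $\{b,c\}$, which is $B_1$ up to renaming. ∎

**Corollary 4.5.** *Let $|\Gamma|\ge2$ and $1\le k<\omega$. There is a countable $\mathcal S_\Gamma$-axiomatizable class of regular sets that is limit-refuting learnable from $\Pi_{k+1}$-$\mathcal O_\Gamma$-texts, but is not learned by any unrestricted learner from $\Pi_k$-$\mathcal O_\Gamma$-texts.*

**Proof.** Choose $B_m$ of level $k+1$. Apply Proposition 2.5 and Remark 2.8 to $\mathcal D(B_m)$. ∎

In particular, $\omega$ cannot be replaced by a finite number in Theorem 3.3 when $|\Gamma|\ge2$, even if reliability and computability are given up.

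**Corollary 4.6.** *The greatest level of a set accepted by a complete deterministic automaton with $n$ states is*
$$\begin{cases}1&\text{if }|\Gamma|=1,\\ n-1&\text{if }|\Gamma|=2\text{ and }n\ge3,\\ n&\text{otherwise.}\end{cases}$$
*For nondeterministic automata with $n$ states the level is at most $n+1$, and this value is attained if $|\Gamma|\ge3$.*

**Proof.** Consider deterministic automata first. The nontrivial lower bounds come from $B_{n-1}$. Theorem 3.3 gives the upper bounds, except when $|\Gamma|=2$, $n\ge3$ and the set $L$ has cyclic height $n$.

In that case the residuals form a chain fixed pointwise by a nonempty word. The first letter of this word, say $a$, acts as an order-preserving permutation of a finite chain, hence as the identity. Since $L$ and $L\cdot b$ are comparable, the sequence $L\cdot b^i$ is monotone. So for some $t$, the complement of $L$ consists of the words with at least $t$ occurrences of $b$, or of those with fewer than $t$. These conditions are respectively $\Sigma_1$ and $\Pi_1$ without $\mathrm P$. The level is therefore at most $2\le n-1$.

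For a nondeterministic automaton, associate with each residual the set of states whose languages it contains. The residual is the union of these languages. Along a chain of residuals the associated sets thus increase strictly, and the cyclic height is at most $n+1$. Deleting the sink gives an $n$-state automaton for $B_n$. ∎

**Remark 4.7.** Theorem 3.3 does not extend to deterministic one-counter languages. For $A=\{x\in\{a,b\}^*:\mathrm{bal}(x)\ge0\}$, the residual $A\cdot x$ depends monotonically on $\mathrm{bal}(x)$. The words of Lemma 4.2 with $z=ab$ satisfy $U\notin A$ and $V\in A$. By Lemma 4.3, the level of $A$ is $\infty$. So no reliable learner learns $A$ from $\Pi_\omega$-$\mathcal O_\Gamma$-texts.

## 5 Learning Regular Sets From $\Pi_k$-$\mathcal S_\Gamma$-Texts

Without the prefix order, further alternations do not help in learning regular sets reliably.

**Theorem 5.1.** *The class of regular sets of cyclic height 1 is reliably learnable from $\Pi_1$-$\mathcal S_\Gamma$-texts. No regular set of greater cyclic height is learned by an unrestricted reliable learner from $\Pi_\omega$-$\mathcal S_\Gamma$-texts.*

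**Proof.** Let $L$ have cyclic height 1. In the notation of Lemma 3.1, consider
$$\bigwedge_{w\in L,\ |w|<N}\mathrm Pw\ \wedge\ (\forall z)\bigwedge_{s\in\Gamma^N}\Big[\mathrm P(zs)\vee\bigvee_{q\in Q_s,\ s''\notin q}H_q(zs')\Big].$$
The set $Q_s$ is an antichain containing $L\cdot zs'$. Hence the inner disjunction holds in $\mathbf M(L)$ exactly if $zs\notin L$. So the sentence anchors $L$, and Lemma 2.6 applies.

Now suppose that $L$ has residuals $p\subsetneq q$ fixed by $u\ne\varepsilon$. Choose $v,v',t$ with $L\cdot v=p$, $L\cdot v'=q$ and $t\in q\setminus p$. If $L$ had a reliable learner, Proposition 2.5 and Remark 2.4 would give an $\mathcal S_\Gamma$-formula $\theta$ that codefines $L$ and is positive except for inequalities. In any structure, such a formula is preserved by every bijection that fixes $\varepsilon$, commutes with the successors and maps $\mathrm P$ into $\mathrm P$.

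We construct such a bijection in a nonprincipal ultrapower of $\mathbf M(L)$ over $\mathbb N$. For $i\in\mathbb Z$ and $n\in\mathbb N$, put
$$x_{i,n}=\begin{cases}v\,u^{(1-2i)n}&\text{if }i\le0,\\v'u^{2in}&\text{if }i\ge1.\end{cases}$$
Then $L\cdot x_{i,n}\subseteq L\cdot x_{i+1,n}$. Let $w_i$ be the element represented by $(x_{i,n}u^nt)_n$. Let $K_i$ be its connected component in the graph with edges $\{y,y\sigma\}$, $\sigma\in\Gamma$. The lengths of the representing words grow at distinct positive rates. So the $K_i$ are pairwise disjoint and do not contain $\varepsilon$.

The elements of $K_i$ are exactly those represented by sequences $(x_{i,n}z_n)_n$ in which $z_n$ is at bounded distance from $u^nt$. Replacing $x_{i,n}$ by $x_{i+1,n}$ gives a bijection from $K_i$ to $K_{i+1}$ that commutes with the successors and maps $\mathrm P$ into $\mathrm P$. Combine these maps with the identity on all other components.

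The resulting bijection preserves $\theta$ and sends $w_0$ to $w_1$. But $w_0\notin\mathrm P$ and $w_1\in\mathrm P$. By Łoś's theorem $\theta(w_0)$ holds and $\theta(w_1)$ fails, a contradiction. ∎

For example, over $\{a,b\}$ the class $\{a^*\}$ is $\mathcal S_\Gamma$-axiomatizable but has no reliable learner from $\Pi_\omega$-$\mathcal S_\Gamma$-texts. So over two letters, [9, Theorem 7.2] fails at every quantifier level, already for a class with one member.

## 6 Limit-Refuting Learning From $\Pi_\omega$-$\mathcal O_\Gamma$-Texts

By Proposition 2.5, reliable and limit-refuting learning coincide for a single computable set. For infinite classes they differ. Over one letter, the class of finite sets separates them at $\Pi_1$ but not at $\Pi_2$ [9]. With a second letter, this class separates them at all levels.

It is known that infinite trees can satisfy the first-order theory of finite trees; see Backofen, Rogers and Vijay-Shanker [1]. We need an infinite set whose finite approximations can moreover be chosen as subsets.

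**Theorem 6.1.** *If $|\Gamma|\ge2$, then no unrestricted limit-refuting learner learns all finite sets from $\Pi_\omega$-$\mathcal O_\Gamma$-texts.*

**Proof.** Regard $\mathbf M(X)$ as a relational structure with $\preceq$, $\mathrm P$, and unary predicates for being empty and for ending in each letter. All symbols of $\mathcal O_\Gamma$ are definable from these. Write $\equiv_r$ for equivalence up to quantifier rank $r$.

Call $X$ *$(m,n,j)$-tall with code $S$* if:

- $S$ is prefix-free, and every ultimately periodic infinite word has a prefix in $S$;
- $|s|+n\equiv j\pmod m$ for all $s\in S$;
- $X$ is the set of prefixes of words in $S\Gamma^n$.

*Claim.* For every $r$ there are $m\geq 1$ and $n$ such that, for each $j$, all $(m,n,j)$-tall sets are $\equiv_r$-equivalent.

The case $r=0$ is trivial. Suppose that $m,n$ work for $r$, and consider an $(m,n,j)$-tall set $X$ with code $S$. Call the proper prefixes of members of $S$ *inner*. Every word is inner or has the form $st$ with $s\in S$. If $x$ is inner and $\sigma\in\Gamma$, then $X\cdot x\sigma$ is $(m,n,j-|x|-1)$-tall. If $s\in S$, then $X\cdot s=\Gamma^{\le n}$.

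The *profile* of a word $y$ in $X$ is a string with one position for each $x\preceq y$. That position records whether $x\in X$, the last letter of $x$ if there is one, and the $\equiv_r$-class of $X\cdot x\sigma$ for each $\sigma$ with $x\sigma\not\preceq y$.

If the profiles of $y$ in $X$ and of $y'$ in $X'$ are equivalent up to rank $r+2$ as ordered strings, then $(X,y)\equiv_r(X',y')$. Indeed, Duplicator combines the game on the profiles, with last positions matched, with the games on the subtrees that branch off. Recall also that equivalence of strings up to a fixed rank is a congruence of finite index.

By the induction hypothesis, the entry at an inner prefix $x$ depends only on $j-|x|$ modulo $m$, the last letter of $x$, and the next letter of $y$, if any. So there is a finite automaton, depending only on $r,m,n$ and $j\bmod m$, that reads a word and tracks its length modulo $m$, its last letter, and the congruence class of the entries at its proper prefixes, computed as if these were inner. Let $K$ bound the number of states for all $j$. For any two $(m,n,j)$-tall sets $X,X'$ with codes $S,S'$, we have:

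(i) if inner words $y,y'$ lead to the same state, then $(X,y)\equiv_r(X',y')$;

(ii) if $s\in S$ and $s'\in S'$ lead to the same state, then $(X,st)\equiv_r(X',s't)$ for all $t$.

Put $m'=m\cdot K!$ and $d=3Km'$. Let $X,X'$ be $(m',n+d,j)$-tall with codes $S_0,S_0'$. They are then $(m,n,j)$-tall with codes $S=S_0\Gamma^d$ and $S'=S_0'\Gamma^d$. To prove $X\equiv_{r+1}X'$, it suffices by symmetry to find for each $y$ a word $y'$ with $(X,y)\equiv_r(X',y')$.

If $y$ is inner, take $y'$ of length less than $K$ leading to the same state. It is inner, and (i) applies.

Otherwise $y=st$ with $s\in S$. Since $|s|\ge K$, we can write $s=\alpha\beta\gamma$, where $\beta\ne\varepsilon$, $|\beta\gamma|\le K$, and $\alpha$ and $\alpha\beta$ lead to the same state. Choose $\alpha'$ of length less than $Km'$ that leads to this state and satisfies $|\alpha'|\equiv|\alpha|\pmod{m'}$. The infinite word $\alpha'\beta\beta\cdots$ has a prefix $s_0\in S_0'$, and
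$$|s_0|+d\equiv j-n\equiv|s|\equiv|\alpha'\beta\gamma|\pmod{m'}.$$
As $|\beta|$ divides $m'$ and $|\alpha'\gamma|\le d$, some word $s'=\alpha'\beta^i\gamma$ has length $|s_0|+d$. Since $|\gamma|\le d$, it extends $s_0$, and so $s'\in S'$. It leads to the same state as $s$, so (ii) applies. This proves the claim.

Fix an infinite word $\xi$ that is not ultimately periodic. Let $\ell(x)$ be the length of the longest common prefix of $x$ and $\xi$, and let
$$X=\{x:|x|\le\ell(x)!\}.$$
This set contains all prefixes of $\xi$ and is therefore infinite.

Given $r$, take $m,n$ from the claim. Choose $i\ge m$ such that $l!-n>l$ for all $l\ge i$, and let $x$ be the prefix of $\xi$ of length $i$. Then $X\cdot x$ is $(m,n,-i)$-tall with code $\{t:|xt|=\ell(xt)!-n\}$. Its subset $\Gamma^{\le i!-i}$ is also $(m,n,-i)$-tall. Replacing the subtree of $X$ at $x$ by this subset gives a finite set $F\subseteq X$. Playing the identity outside that subtree shows that $F\equiv_rX$.

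Thus every sentence true in $X$ is true in a finite subset of $X$. A limit-refuting learner converges on all texts for $X$, so we may take $\Phi$ and $e$ from Lemma 2.2. The sentence $\Phi$ is true in a finite $F\subseteq X$. By monotonicity it is also true in $F\cup\{w\}$ for any $w\in X\setminus F$. The learner converges to $e$ on a text for each of these two finite sets, and hence fails to learn one of them. ∎

**Remark 6.2.** The proof also shows that the class of finite sets is not $\mathcal O_\Gamma$-axiomatizable when $|\Gamma|\ge2$. A counting argument gives an axiomatizable counterexample for $\Gamma=\{a,b\}$.

Read words as binary fractions with $a=0$ and $b=1$, and let $X_\alpha$ be the set of words of value less than $\alpha$. The countable class of all $X_\alpha$ with dyadic $\alpha\in(0,1)$ is axiomatized by
$$(\exists y)(\forall x)\big[\mathrm Px\leftrightarrow\big(x\prec yb\vee(\exists z)[za\preceq x\wedge zb\preceq yb]\big)\big].$$
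Given a limit-refuting learner, apply Lemma 2.2 to $X_\alpha$ for every real $\alpha\in(0,1)$. Two reals $\alpha<\beta$ receive the same pair $(\Phi,e)$. For every $\gamma$ between them, the learner converges to $e$ on some text for $X_\gamma$. So it does not learn the class. Hence "reliably" cannot be replaced by "limit-refuting" in Corollary 3.4, even if $k=\omega$ is allowed.
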